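# Blackwell Optimality under Almost-Sure Rabin Constraints in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite turn-based stochastic game, a system must satisfy a Rabin condition with probability 1 while collecting a discounted reward. For a fixed discount factor $\gamma$, it can postpone the Rabin condition until its cost is negligible. We ask what a *single* almost-sure winning strategy can guarantee from a given state for *all* $\gamma$ close to 1. Allowing randomization and infinite memory, we determine the whole set of such guarantees. It has one of three forms, each described by a computable rational function of $\gamma$ and at most one integer. Deciding whether some almost-sure winning strategy is Blackwell optimal, is $d$-sensitive optimal, or meets a given rational function is NP-complete for Rabin conditions, and is in NP ∩ coNP for parity conditions. Blackwell-optimal almost-sure winning strategies may need both randomization and infinite memory.

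## 1 Introduction

Reactive synthesis often combines a hard requirement with a measure of performance. Wen and Topcu [18] study turn-based stochastic games in which the requirement is a Rabin condition, to be met almost surely, and the measure is a discounted reward. They intend this reward to assess long-run behavior. However, they show that inside the almost-sure winning region the requirement does not affect the optimal value. The system can maximize its reward for a long time and attend to the Rabin condition afterwards.

The length of this postponement depends on the discount factor $\gamma$. The classical way to make discounting a long-run criterion is to fix the strategy first and then let $u=1-\gamma$ tend to 0. A strategy is *Blackwell optimal* [1] if it is optimal for all small $u$. It is *$d$-sensitive optimal* [17] if its loss is $o(u^d)$. The level $d=-1$ concerns the mean payoff, the level $d=0$ concerns the bias, and higher levels reflect how early rewards arrive. Without a Rabin condition, one memoryless deterministic strategy meets all these criteria. Fig. 1 shows how much the condition changes.

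| State | Owner | Actions (reward) |
|---|---|---|
| $e$ | environment | go to $z$ (0); go to $x$ or $y$ by a fair coin (0) |
| $x$ | system | stay (1); go to $z$ (0) |
| $y$ | system | stay (0); go to $y'$ (−1) |
| $y'$ | system | go to $y$ (0) |
| $z$ | system | stay (0) |

**Fig. 1.** A game with the single Rabin pair $(\emptyset,\{y',z\})$.

From $y$, a winning system pays infinitely often, so its reward tends to $-\infty$ as $u\to0$. From $x$, it must leave at some finite time $N$, and it earns $\sum_t\gamma^t\Pr(N>t)$. The value of $e$ is 0, and a strategy attains it exactly when its earnings at $x$ cover its payments at $y$.

If the strategy is deterministic or has finite memory, then $\mathbb EN<\infty$, and the earnings fall short for small $u$. Now let $\Pr(N>t)=(t+2)^{-1/2}$ and pay at the times $2,4,8,\dots$. The earnings have order $u^{-1/2}$ and the payments are $O(\log(1/u))$. Hence a Blackwell-optimal almost-sure winning strategy exists from $e$, and it needs both randomization and infinite memory.

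*Related work.* Fixed discount factors with almost-sure constraints are treated in [18] for games and in [13] for Markov decision processes. Blackwell and sensitive optimality without constraints are studied for games in [15, 12, 10].

The closest results with constraints concern the first level of the hierarchy. Mean-payoff parity games were solved in [7], and their stochastic version was placed in NP ∩ coNP in [5]. Dantam and Mayr [8] determine the memory needed there by randomized strategies for strict thresholds. Stochastic energy-parity games [16] bound the accumulated cost along runs, whereas we need bounds in expectation. We know of no earlier solution of the higher levels under an almost-sure $\omega$-regular constraint.

Several of our tools adapt earlier ideas:

- Actions are eliminated order by order as in [17].
- Games are decomposed by attractors as in [20, 5].
- Reward phases alternate with winning attempts as in [7].
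- Our winning potentials are a stochastic counterpart of the good-for-energy strategies of [4].
- Counting the opponent's mistakes until they pay for a fallback strategy also appears in [19].

*Contribution.* We consider finite turn-based games with rational data and arbitrary strategies, evaluated from a given almost-sure winning state.

1. We determine all functions $\varphi(\gamma)$ that one almost-sure winning strategy can guarantee near $\gamma=1$ (Theorem 1). For some rational function $f$ and integer $j$, they are characterized by one of the conditions
$$\varphi\le f\text{ near }1,\qquad \limsup_{u\to0}\frac{\varphi-f}{u^j}\le0,\qquad \lim_{u\to0}\frac{\varphi-f}{u^j}=-\infty .$$
2. We compute this description in polynomial time with an NP oracle (Algorithm 1). It also tells whether a best almost-sure winning strategy exists.
3. We show that Blackwell optimality, sensitive optimality and rational thresholds are NP-complete to decide under Rabin constraints, and lie in NP ∩ coNP under parity constraints (Theorem 2).

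## 2 Preliminaries

*Turn-based Rabin game.* A game $G$ has a set $S$ of $n$ states, each owned by the system or by the environment. Every action belongs to one state, and every state has an action. An action $a$ has a rational reward $r(a)$ and a rational successor distribution $P_a$. For $x\in\mathbb R^S$ we write $P_ax=\sum_{s'}P_a(s')x(s')$, and $\|\cdot\|$ is the maximum norm. Let $\alpha$ be the $n$-th power of the least positive transition probability.

A run $s_0a_0s_1a_1\cdots$ belongs to $\mathit{Win}$ if, for one of the given pairs $(E_i,F_i)$, it visits $E_i$ finitely often and $F_i$ infinitely often. Parity conditions are a special case. For a cost function $c$ on actions, let $M_\eta(c)$ be the set of runs with $\liminf_m\frac1m\sum_{t<m}c(a_t)\le\eta$.

*Strategy.* A strategy maps histories to distributions on actions. A system strategy $\sigma$ wins an objective *almost surely* from $s$ if the objective has probability 1 against every environment strategy $\tau$. When no objective is named, it is $\mathit{Win}$. By Kuhn's theorem we may describe strategies using private coins.

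Once $\sigma$ is fixed, it suffices to consider deterministic $\tau$. A *stopping time* $\theta\le\infty$ is one for which the event $\theta=t$ is determined by $s_0a_0\cdots s_t$. In particular, the first time at which a deterministic $\tau$ is about to use an action from a given set is a stopping time.

*Subgame and attractor.* A *subgame* consists of a set of states and, for each of them, a nonempty set of its actions whose successors stay in the set. It is *closed* if it contains all environment actions at its states. For a prefix-independent objective, the almost-sure winning region, with all actions that stay in it, is a closed subgame. Almost-sure winning strategies use only its actions.

The system's *attractor* of a set $X$ in a game $H$ is the least set that contains $X$, every system state with some action that may enter it, and every environment state all of whose actions may enter it. From the attractor, or after an action that may enter it, the system can reach $X$ within $n$ steps with probability at least $\alpha$.

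The other states, with the actions that cannot enter the attractor, form a subgame $H\ominus X$. It contains all system actions at its states. The environment's attractor is defined symmetrically, and its complement is a closed subgame.

*Discounted reward.* Put
$$V_\sigma(s,\gamma)=\inf_\tau\mathbb E_s^{\sigma,\tau}\sum_{t\ge0}\gamma^tr(a_t).$$
Throughout, $u=1-\gamma$. Limits and $O$-terms in $u$ refer to $u\to0^+$, and *eventually* means for all sufficiently small $u>0$.

We rely on the following known results.

**Lemma 1.** *In every finite turn-based stochastic game:*

1. [15] *Some pair of memoryless deterministic strategies is optimal for all $\gamma$ close to 1.*
2. [14] *For every cost $c$ there are vectors $g$ (the gain) and $h$ (a bias) such that each system action $a$ at a state $s$ satisfies*
$$P_ag\ge g(s),\qquad c(a)+P_ah\ge h(s)+g(s).$$
*Each environment action satisfies both reverse inequalities, and each state has an action satisfying both with equality.*
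3. [3] *For a Rabin condition, one memoryless deterministic strategy wins almost surely from the whole almost-sure winning region. Whether a given memoryless strategy wins almost surely can be checked in polynomial time.*
4. [2, 11] *For a prefix-independent Borel objective, either the system wins almost surely from every state, or the environment wins the complement almost surely from some state.*
5. [5] *For a parity condition and rational $c$, deciding almost-sure winning of $\mathit{Win}\cap M_0(c)$ is in* NP ∩ coNP.

Item 2 is Kohlberg's invariant half-line theorem applied to the one-step operator. Summing its inequalities shows that $g$ is the mean-payoff value when the system minimizes cost. From a state where $g$ is largest, the environment's equality actions keep $g$ constant. By the strong law for martingales with bounded increments, they force the lower average cost to be at least $\max g$ almost surely.

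*Gap.* By item 1, the discounted value of a game $H$ eventually equals a vector of rational functions $f^H=(I-\gamma P)^{-1}r$, where $P$ and $r$ belong to an optimal pair. The *gap* of an action $a$ at $s$ is
$$\Delta(a)=f^H(s)-r(a)-\gamma P_af^H .$$
Eventually, system gaps are nonnegative and environment gaps are nonpositive. Every state has an action whose gap is identically zero. All gaps are $O(u^{-1})$.

A gap is a polynomial of degree at most $n$ divided by $\det(I-\gamma P)$, which vanishes at $\gamma=1$. Therefore a gap that is $O(u^n)$ is identically zero.

## 3 Problem Formulation

A function $\varphi:(0,1)\to\mathbb R$ is *achievable* from $s$ if some strategy $\sigma$ wins almost surely from $s$ and eventually satisfies $V_\sigma(s,\gamma)\ge\varphi(\gamma)$. Let $\mathcal A(s)$ be the set of achievable functions. We assume no regularity of $\varphi$. The environment's reply may depend on $\gamma$, but $\sigma$ may not.

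**Problem 1.** Given $G$ and an almost-sure winning state $s$, compute a finite description of $\mathcal A(s)$.

A strategy is *Blackwell optimal* from $s$ if eventually $V_\sigma(s,\gamma)=f^G(s)$. For an integer $d\ge-1$, it is *$d$-sensitive optimal* from $s$ if $f^G(s)-V_\sigma(s,\gamma)=o(u^d)$.

**Problem 2.** Given $G$ and $s$, decide whether (a) a given rational function with rational coefficients is achievable, (b) some almost-sure winning strategy is Blackwell optimal, or (c) some almost-sure winning strategy is $d$-sensitive optimal, for a given $d$.

The benchmark in [18] is the supremum over almost-sure winning strategies, taken separately for each $\gamma$. By [18, Lemma 1], this is the value of the almost-sure winning region. To use that benchmark, apply (b) and (c) to this subgame.

Section 4 studies when winning is compatible with a small accumulated cost. Section 5 computes the cost of winning at one order of $u$. Section 6 passes from each order to the next and solves Problem 1. Section 7 solves Problem 2.

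## 4 Almost-Sure Winning Strategies with Small Deficit

Fix a game $H$ and a cost $c$ of arbitrary sign. In this section $n$ and $\alpha$ refer to $H$.

*Deficit.* The *deficit* of a strategy $\sigma$ from a given state is
$$\mathrm{def}_\sigma(m)=\sup_{\tau,\ \theta\le m}\mathbb E\sum_{t<\theta}c(a_t)\ \ge0 .$$
We call $H$ *affordable* for $c$ if every state has an almost-sure winning strategy of bounded deficit. We call $H$ *sustainable* for $c$ if the system wins $\mathit{Win}\cap M_0(c)$ almost surely from every state.

Two observations will be used repeatedly. First, bounded deficit passes to the continuation of $\sigma$ after any history of positive probability. Indeed, the environment can follow that history and stop as soon as the run departs from it.

Second, suppose that a strategy consists of segments, each following a fresh strategy of deficit at most $\psi$. Condition on the past at the start of each segment. This bounds the deficit at $m$ by $\psi(m)$ times the largest expected number of segments begun before time $m$.

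*Potential.* For $w\in\mathbb R^S$ and an action $a$ at $s$, put $c_w(a)=c(a)+P_aw-w(s)$. For bounded $\theta$,
$$\mathbb E\sum_{t<\theta}c(a_t)=w(s_0)-\mathbb E\,w(s_\theta)+\mathbb E\sum_{t<\theta}c_w(a_t).\tag{1}$$
An action is *tight* if $c_w(a)=0$ and *slack* if $c_w(a)<0$. We write $\delta$ for the least nonzero $|c_w(a)|$, or 1 if there is none.

A vector $w\ge0$ is a *potential* if $c_w\le0$ on all environment actions and on at least one action of each system state. A potential exists exactly when the gain satisfies $g\le0$. One direction follows from (1). For the other, add a constant to the bias.

Given a potential, form the game $H[w]$ by deleting the actions with $c_w>0$ and redirecting every slack action to a new winning sink, where all costs are zero. The potential is *winning* if the system wins almost surely from every state of $H[w]$.

*Decomposition.* A *block* of $H$ is a closed subgame $D$ together with an index $i$ such that $D\cap E_i=\emptyset\ne D\cap F_i$. A *decomposition* of a nonempty game $H$ consists of a block $D$, a decomposition of $D\ominus F_i$, and a decomposition of $H\ominus D$. The empty game has the empty decomposition.

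The two smaller games are disjoint and avoid $D\cap F_i$, so there are at most $n$ blocks in total. A decomposition is *weak* if every block has a potential, and *strong* if every block has a winning potential.

**Lemma 2.** *A game with a strong decomposition is affordable. In a game with a weak decomposition, for every nondecreasing unbounded $\rho:\mathbb N\to[1,\infty)$, every state has an almost-sure winning strategy of deficit $O(\rho)$.*

*Proof.* Put $\rho_0=\rho^{1/n}$. By induction on the number $k$ of states, we obtain deficit $O(\rho_0^k)$ in the weak case and $O(1)$ in the strong case.

Suppose that strategies for a subgame $H'\ominus X$ are available. An *attempt* to reach $X$ in $H'$ has two parts. If the current state lies in $H'\ominus X$, follow its strategy until the environment plays an action outside this subgame. Then play attractor moves for $n$ steps, with arbitrary moves outside the attractor, and stop as soon as $X$ is reached.

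An attempt ends without reaching $X$ with probability at most $1-\alpha$. Almost every run on which it never ends is winning. Its deficit exceeds that of the subgame strategies by at most a constant.

Inside the first block $D$, with potential $w$, alternate a waiting phase with an attempt to reach $F_i$. While waiting, use a memoryless strategy of $D[w]$. By (1), a waiting phase has deficit at most $\|w\|$. If infinitely many attempts occur, then almost surely $F_i$ is visited infinitely often. Such a run is winning because $D$ avoids $E_i$.

In the weak case, give the waiting phases finite lengths that grow so quickly that at most $\rho_0(m)$ attempts begin before time $m$. This strategy wins almost surely and has deficit $O(\rho_0^k)$.

In the strong case, wait with a memoryless almost-sure winning strategy of $D[w]$ until $N$ slack actions have occurred. Almost every run with an infinite waiting phase is winning. By induction and (1), an attempt has $c_w$-deficit at most some constant $B$. The waiting phase before it has total $c_w$-cost at most $-N\delta$. If $N\delta>B$, then $\mathbb E\sum_{t<\theta}c_w(a_t)\le0$ for every bounded $\theta$. By (1), the deficit is at most $\|w\|$.

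Finally, in $H$, repeat attempts to reach $D$, and use the strategy for $D$ once it is reached. The expected number of attempts is at most $1/\alpha$. Hence this strategy wins almost surely and has the required deficit. ∎

*Finding a block.* The converse directions rest on a minimality argument.

**Lemma 3.** *Let $\Omega\subseteq\mathit{Win}$ be prefix-independent and Borel. Call a game good if every state has a strategy of bounded deficit that wins $\Omega$ almost surely. Every good game has a decomposition whose blocks are good.*

*Proof.* Passing from $H$ to $H\ominus X$ restricts only the environment, so it preserves goodness. It therefore suffices to find one good block in a nonempty good game $H$.

Let $\mathcal C$ consist of the strategies of $H$, with their initial states, that have bounded deficit and win $\Omega$ almost surely. This class is closed under continuation. Say that $\sigma\in\mathcal C$ *settles* in a closed subgame $D$ if
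$$\inf_\tau\Pr(\text{all actions played belong to }D)>0 .$$
Every member of $\mathcal C$ settles in $H$. Choose a minimal closed subgame $D$ in which some $\sigma^*\in\mathcal C$ settles.

*Claim.* Let $v\in D$, let $\varepsilon>0$, and let $\sigma\in\mathcal C$ start in $D$. The environment can ensure that the event "only actions of $D$ are played and $v$ is never visited" has probability at most $\varepsilon$.

Let $D_v$ be the complement in $D$ of the environment's attractor of $v$. By minimality, no member of $\mathcal C$ settles in $D_v$. The environment plays in rounds $m=1,2,\dots$. If round $m$ starts in $D_v$, it first uses a strategy under which the run keeps to the actions of $D_v$ forever with probability at most $\varepsilon2^{-m}$. When another action occurs, or at once if the round starts outside $D_v$, it attracts to $v$ for $n$ steps.

Each attraction phase visits $v$ or sees an action outside $D$ with conditional probability at least $\alpha$. So, up to a null set, the event in the claim requires some round to last forever. This proves the claim.

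Against $\sigma^*$, apply the claim cyclically to all states of $D$, with errors whose sum is below the settling probability. With positive probability, the set of states visited infinitely often is exactly $D$. Since $\sigma^*$ wins almost surely, some $i$ satisfies $D\cap E_i=\emptyset\neq D\cap F_i$.

Next, every $v\in D$ has a strategy $\sigma_v\in\mathcal C$ that settles in $D$. Otherwise the environment could use the claim until $v$ is visited, and then make staying in $D$ arbitrarily unlikely. Then $\sigma^*$ would not settle.

We now build a strategy inside $D$. From $v$, simulate $\sigma_v$. When it draws an action outside $D$, discard that action and start the simulation belonging to the current state. Each simulation lasts forever with conditional probability at least some $\beta>0$, so the expected number of simulations is at most $1/\beta$.

Each simulation has deficit at most $\mathrm{def}_{\sigma_v}+\|c\|$, as is seen by stopping $\sigma_v$ just after the discarded action. The last simulation wins $\Omega$ almost surely. Hence $D$ is good. ∎

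**Lemma 4.** *The following are equivalent:*

1. *$H$ is sustainable for $c$.*
2. *For every $\eta>0$, the system wins $\mathit{Win}\cap M_\eta(c)$ almost surely from every state.*
3. *$H$ has a weak decomposition.*

*Proof.* Clearly 1 implies 2. Assume 2, and take $\eta$ below every positive gain of every subgame. Apply Lemma 3 with $\Omega=\mathit{Win}\cap M_\eta(c)$, measuring deficits with the zero cost. In each block, $\max g\le\eta$ by the discussion after Lemma 1. Thus $g\le0$, and the block has a potential.

Assume 3. Lemma 2 gives almost-sure winning strategies of deficit $O(\sqrt m)$. If 1 failed, Lemma 1(4) would give a state from which the environment forces, against such a strategy, a positive lower average cost almost surely. By Fatou's lemma the deficit would grow linearly, a contradiction. ∎

## 5 The Price of Almost-Sure Winning at One Order

Fix a game $H$ and two rational costs $c$ and $b$. They will be consecutive coefficients of the gaps. Both matter, because a cost $ub$ paid for about $1/u$ steps is as large as a cost $c$ paid once. Define
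$$\Lambda_\sigma(s,u)=\sup_{\tau,\theta}\mathbb E\sum_{t<\theta}\gamma^t(c+ub)(a_t),\qquad p(s)=\inf_\sigma\liminf_{u\to0}\Lambda_\sigma(s,u),$$
where $\sigma$ ranges over strategies that win almost surely from $s$. We call $p(s)\in[0,\infty]$ the *price* of $s$.

For every bounded sequence $(x_t)$,
$$\sum_{t<\theta}\gamma^tx_t=\sum_{m\ge1}u\gamma^{m-1}\sum_{t<\min(\theta,m)}x_t.\tag{2}$$
Hence $\Lambda_\sigma\le\sup_m\mathrm{def}_\sigma(m)+\|b\|$. Bounded stopping times give $\sup_m\mathrm{def}_\sigma(m)\le\liminf\Lambda_\sigma$.

So $p(s)$ is finite exactly when $s$ has an almost-sure winning strategy of bounded deficit. Let $R$ consist of these states and all actions that stay among them. By the observation on continuations, such strategies use only actions of $R$, and $R$ is the largest affordable closed subgame.

Put $b_w(a)=b(a)-P_aw$. Telescoping gives the discounted form of (1):
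$$\mathbb E\sum_{t<\theta}\gamma^t(c+ub)(a_t)=w(s_0)-\mathbb E\,\gamma^\theta w(s_\theta)+\mathbb E\sum_{t<\theta}\gamma^t(c_w+ub_w)(a_t),\tag{3}$$
where the middle term is zero on $\theta=\infty$.

*Necessary conditions on the price.* Let $\sigma$ win almost surely from $s$ with bounded deficit, and let $\theta$ be bounded. The environment may follow any $\tau$ until $\theta$ and then reply separately to each of the finitely many continuations of $\sigma$. Each continuation wins almost surely, so by (1)
$$\liminf\Lambda_\sigma(s,u)\ \ge\ \mathbb E\Big[\sum_{t<\theta}c(a_t)+p(s_\theta)\Big]=p(s)+\mathbb E\sum_{t<\theta}c_p(a_t).\tag{4}$$

**Lemma 5.** *The price $p$ is a potential for $c$ on $R$, and $R[p]$ is sustainable for $b_p$.*

*Proof.* Take $\theta=1$ in (4) and let $\sigma$ approach the infimum. This shows that $p$ is a potential.

Suppose that $R[p]$ is not sustainable. By Lemmas 4 and 1(4), there are $\eta>0$, a state $s$ and a strategy $\tau$ with which the environment almost surely violates $\mathit{Win}\cap M_\eta(b_p)$ in $R[p]$. In particular, $\tau$ avoids the sink.

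Choose an almost-sure winning $\sigma$ with $\liminf\Lambda_\sigma(s,u)\le p(s)+\varepsilon$. Play $\tau$ against it until $\sigma$ first uses an action with $c_p>0$, and play arbitrarily afterwards. Let $\theta$ be the time just after that action, and put $\beta=\Pr(\theta<\infty)$.

Up to that action, $\sigma$ behaves as a strategy of $R[p]$. So almost surely all earlier actions are tight. Applying (4) to $\min(\theta,m)$ and letting $m\to\infty$ gives $\delta\beta\le\varepsilon$.

On $\theta=\infty$, the run is almost surely in $\mathit{Win}$, so its lower average of $b_p$ exceeds $\eta$. The lower Abel limit is at least the lower average. On $\theta<\infty$, the sum $u\sum_{t<\theta}\gamma^tb_p(a_t)$ tends to 0. By (3) and Fatou's lemma,
$$p(s)+\varepsilon\ \ge\ p(s)-\beta\|p\|+(1-\beta)\eta .$$
This is false for small $\varepsilon$. ∎

**Lemma 6.** *A game is affordable if and only if it has a strong decomposition.*

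*Proof.* One direction is Lemma 2. For the other, Lemma 3 with $\Omega=\mathit{Win}$ gives a decomposition into affordable blocks. In each block, Lemma 5 with $b=0$ shows that the price is a winning potential. ∎

*Attaining the price.* A *certificate* $(R',w)$ consists of a closed subgame $R'$ that is affordable for $c$, and a potential $w$ for $c$ on $R'$ such that $R'[w]$ is sustainable for $b_w$. By Lemma 5, $(R,p)$ is a certificate.

**Proposition 1.** *Let $(R',w)$ be a certificate, let $s\in R'$, and let $\omega(u)\to\infty$. Some almost-sure winning strategy eventually satisfies*
$$\Lambda_\sigma(s,u)\le w(s)+u\,\omega(u).$$
*In particular $p\le w$ on $R'$. Moreover, the finite prices are rationals of polynomial bit size.*

*Proof.* We first choose a rate $\rho$. Take $u_i\downarrow0$ with $\omega\ge i^2$ on $(0,u_i]$. Take increasing integers $m_i$ with $(1-u_i)^{m_i-1}\le2^{-i}$, and put $\rho(m)=1+|\{i:m_i\le m\}|$. For $u\in(u_{i+1},u_i]$,
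$$\sum_{m\ge1}u\gamma^{m-1}\rho(m)=1+\sum_l\gamma^{m_l-1}\le i+2 .$$
So this sum is $o(\omega)$.

By Lemmas 4 and 2, $R'[w]$ has almost-sure winning strategies of $b_w$-deficit $O(\rho)$. Follow these in $R'$, restarting from the current state after each slack action. After the $N$-th slack action, switch permanently to an almost-sure winning strategy of $R'$ with bounded $c$-deficit. Let $t^*$ be the switching time. The resulting strategy wins almost surely.

We bound the right side of (3). Its middle term is nonpositive. On $t^*<\theta$, the steps from $t^*$ onward contribute at most $\gamma^{t^*}B$ in conditional expectation, for a constant $B$ independent of $N$. Before $t^*$ all values of $c_w$ are nonpositive, and on $t^*<\theta$ their discounted sum is at most $-N\delta\gamma^{t^*}$. Choose $N\delta\ge B$.

Only the terms $ub_w$ before $t^*$ remain. They come from at most $N$ segments of deficit $O(\rho)$. By (2), they contribute at most $o(u\omega)$. This proves the bound.

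For the bit size, fix the signs of $c_p$ and a weak decomposition of $R[p]$ for $b_p$. In each block, also fix the system actions that witness its potential. Regard $w$ and the block potentials as unknowns. The fixed choices impose polynomially many linear constraints, some of them strict.

Every solution gives a certificate and thus satisfies $w\ge p$. One solution has $w=p$. So $p(s)$ is the minimum of $w(s)$ over the solution set, and hence over its closure. It is therefore the value of a linear program of polynomial size. ∎

## 6 Achievable Guarantees of Almost-Sure Winning Strategies

For a rational function $f$ and an integer $j$, define
$$\begin{aligned}
\mathrm{Exact}(f)&=\{\varphi:\ \varphi\le f\text{ eventually}\},\\
\mathrm{Above}(f,j)&=\{\varphi:\ \limsup(\varphi-f)/u^j\le0\},\\
\mathrm{Below}(f,j)&=\{\varphi:\ (\varphi-f)/u^j\to-\infty\}.
\end{aligned}$$
Algorithm 1 labels every almost-sure winning state with one of these sets.

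> **Algorithm 1.** Solution of Problem 1.
>
> 1. Let $H_{-1}$ be the almost-sure winning region of $G$.
> 2. For $j=-1,0,\dots,n-1$:
>    - (a) Put $f_j=f^{H_j}$. Expand the gaps of $H_j$ as $\Delta=u^j(c+ub+O(u^2))$.
>    - (b) Let $(R_j,w_j)$ be the certificate $(R,p)$ for $(H_j,c,b)$.
>    - (c) Let $K_j$ be the subgame of $R_j$ formed by the tight actions. Compute the gain $g$ and a bias $h$ of $b_{w_j}$ in $K_j$.
>    - (d) Let $H_{j+1}$ consist of the states with $g=0$ and the actions of $K_j$ that stay among them.
>    - (e) Label each state $s\in H_j\setminus R_j$ with $\mathrm{Below}(f_j(s),j)$. Label each state $s\in R_j\setminus H_{j+1}$ with $\mathrm{Above}(f_j(s)-u^jw_j(s),j)$.
> 3. Put $f_n=f^{H_n}$ and label each $s\in H_n$ with $\mathrm{Exact}(f_n(s))$.

Call a certificate *balanced* if every state has a tight action and no system action is slack. For Section 7 we also need *relaxed executions*. These may take any closed subgame as $H_{-1}$ and any balanced certificate in step (b), provided that $R_{-1}=H_{-1}$. Within stage $j$ we write $w$ for $w_j$.

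For a strategy $\sigma$ of $H_j$, put
$$\Gamma_\sigma(s,u)=\sup_{\tau,\theta}\mathbb E\sum_{t<\theta}\gamma^t\Delta(a_t)=u^j\big(\Lambda_\sigma(s,u)+O(u)\big),\tag{5}$$
with $\tau$ ranging over strategies of $H_j$. The error term is uniform in $\sigma$. By telescoping,
$$\mathbb E\Big[\sum_{t<\theta}\gamma^tr(a_t)+\gamma^\theta f_j(s_\theta)\Big]=f_j(s)-\mathbb E\sum_{t<\theta}\gamma^t\Delta(a_t).\tag{6}$$

A strategy of $G$ *respects* $H_j$ from $s$ if it uses only actions of $H_j$ as long as the environment does. After any stopping time, the environment can switch to its zero-gap actions, and system gaps are nonnegative. So a strategy that respects $H_j$ eventually satisfies
$$f_j(s)-V_\sigma(s,\gamma)\ge\Gamma_\sigma(s,u)\ge0.\tag{7}$$

*Passing to the next order.*

**Lemma 7.** *In every relaxed execution, $g\le0$ at each stage, and $H_{j+1}$ is a subgame containing all system actions of $K_j$ at its states. The system wins almost surely from all states of $H_{j+1}$, its gaps are $O(u^{j+1})$, and on it*
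$$f_{j+1}=f_j-u^jw+O(u^{j+1}).\tag{8}$$
*Moreover, Algorithm 1 is itself a relaxed execution.*

*Proof.* We argue by induction on $j$. The gaps of $H_{-1}$ are $O(u^{-1})$.

Since $w$ is balanced, $K_j$ arises from $R_j[w]$ by restricting only the environment. Hence $K_j$ is sustainable for $b_w$, and $g\le0$.

At a state with $g=0$, each system action of $K_j$ has $P_ag\ge0$, so all its successors have $g=0$. The same holds for the environment's equality actions. Thus $H_{j+1}$ is a subgame that restricts only the environment in $K_j$. The system therefore wins in it almost surely, and $b_w$ has gain 0 and bias $h$ there.

Put $\tilde f=f_j-u^jw-u^{j+1}h$. For an action $a$ of $H_{j+1}$ at $s$, tightness gives
$$\tilde f(s)-r(a)-\gamma P_a\tilde f=u^{j+1}\big(b_w(a)+P_ah-h(s)\big)+O(u^{j+2}).$$
So $\tilde f$ solves the discounted optimality equations of $H_{j+1}$ up to $O(u^{j+2})$. These equations contract by the factor $\gamma$, which gives $f_{j+1}=\tilde f+O(u^{j+1})$. This proves (8) and the bound on the gaps.

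It remains to check the choices of Algorithm 1. Discounted rewards are $O(u^{-1})$, so (5) and (7) show that all prices at stage $-1$ are finite. Thus $R_{-1}=H_{-1}$.

To see that $p$ is balanced, play one step and then use Proposition 1. For a system action $a$ of $R$ at $s$, this gives $p(s)\le\max(0,c(a)+P_ap)$. As $c(a)\ge0$, the action is not slack.

At an environment state, it gives $p(s)\le\max(0,\max_a(c(a)+P_ap))$. The inner maximum is nonnegative because some action has $c(a)=0$. Since $p$ is a potential, every state therefore has a tight action. ∎

*Profiting from a random delay.* At states with negative gain, a heavy-tailed delay improves on the price by any prescribed vanishing amount.

**Lemma 8.** *In a relaxed execution, let $s\in R_j$ and $g(s)<0$. Then $w(s)>0$. For every function $\varepsilon(u)\to0$, some almost-sure winning strategy of $H_j$ eventually satisfies $\Lambda_\sigma(s,u)\le w(s)-\varepsilon(u)$.*

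*Proof.* Consider a state with $w=0$. A zero-gap environment action there is tight, stays in $\{w=0\}$, and has $b_w=0$. A tight system action has $c(a)+P_aw=0$, so both terms vanish. As its gap is nonnegative, it has $b_w(a)=b(a)\ge0$. The environment can therefore keep all costs $b_w$ nonnegative in $K_j$. Hence $g=0$ wherever $w=0$, which proves the first assertion.

Choose $\kappa\in(0,1]$ with $w+\kappa g\ge0$ and $\kappa\|g\|\le\delta/2$. By Proposition 1, take almost-sure winning strategies $\sigma_0$ with $\Lambda_{\sigma_0}\le w+\sqrt u/2$ eventually, on all of $R_j$. Let $\sigma_m$ use the equality actions of $(g,h)$ for $m$ steps and then switch to $\sigma_0$.

We claim that, for all $u$ below a threshold independent of $m$,
$$\Lambda_{\sigma_m}\le\Phi_m:=w+\kappa(1-\gamma^m)g+uh+\sqrt u .$$
This holds for $m=0$. Also $\Phi_m\ge0$, which covers immediate stopping. For an action $a$ at a state $v$,
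$$(c+ub)(a)+\gamma P_a\Phi_{m-1}=w(v)+c_w(a)+ub_w(a)+\kappa(\gamma-\gamma^m)P_ag+u\gamma P_ah+\gamma\sqrt u .$$

Suppose that $a$ is the system's chosen action or a tight environment action. Then $P_ag\le g(v)$ and $b_w(a)+P_ah\le h(v)+g(v)$. The right side is at most
$$\Phi_m(v)+u(1-\kappa)g(v)-u^{3/2}+O(u^2)\le\Phi_m(v).$$
If $a$ is a slack environment action, the right side is at most $\Phi_m(v)-\delta/2+O(u)$. The claim follows by induction on $m$.

Put $\varepsilon'(u)=(|\varepsilon(u)|+2\sqrt u)/(\kappa|g(s)|)$. Draw a random nonnegative integer $N$ with
$$\Pr(N\ge m)=\min\big(1,\ 2\sup\{\varepsilon'(u):\lceil1/u\rceil\ge m\}\big)\qquad(m\ge1).$$
These probabilities decrease to 0, so $N$ is finite almost surely. Since $1-\gamma^{\lceil1/u\rceil}>1/2$, eventually $\mathbb E(1-\gamma^N)\ge\varepsilon'(u)$.

The strategy that draws $N$ and plays $\sigma_N$ wins almost surely. Its $\Lambda$ is at most $\mathbb E\,\Phi_N(s)$, which is eventually at most $w(s)-\varepsilon(u)$. ∎

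*Restoring the environment's actions.*

**Lemma 9.** *In every relaxed execution, the label of a state $s$ is contained in $\mathcal A(s)$.*

*Proof.* We prove the following statement by induction on $j$.

$(U_j)$ Let $a$ be an environment action of $G$ at a state $v\in H_j$, with $a\notin H_j$. There is a strategy $\sigma_a$ of $G$, almost-sure winning from the successors of $a$, such that $Q_a=r(a)+\gamma P_aV_{\sigma_a}$ satisfies $(Q_a-f_j(v))/u^j\to+\infty$.

Statement $(U_{-1})$ is vacuous because $H_{-1}$ is closed. Assume $(U_j)$. Any almost-sure winning strategy $\sigma$ of $H_j$ extends to an almost-sure winning strategy $\bar\sigma$ of $G$, which switches to $\sigma_a$ when the environment first plays such an action $a$. Apply (6) at that time. Eventually,
$$V_{\bar\sigma}(s,\gamma)\ge f_j(s)-\Gamma_\sigma(s,u).\tag{9}$$

To prove $(U_{j+1})$, let $a\notin H_{j+1}$ be an environment action at $v\in H_{j+1}$. If $a\notin H_j$, the conclusion follows from $(U_j)$ and (8).

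Otherwise $a\in R_j$. At its successors with $g<0$, use Lemma 8 with $\varepsilon=u^{1/2}$. At its other successors, use Proposition 1 with $\omega=u^{-1/4}$. Extend these strategies to $G$, and let $\beta$ be the probability that $a$ leads to a state with $g<0$. Equations (5), (8) and (9) give
$$Q_a-f_{j+1}(v)\ge u^j\big(-c_w(a)+\beta u^{1/2}-O(u^{3/4})\big).$$
Since $a\notin H_{j+1}$, either $c_w(a)<0$, or $c_w(a)=0$ and $\beta>0$. In both cases the right side divided by $u^{j+1}$ tends to $+\infty$. This completes the induction, so (9) holds at every stage.

Now let $\varphi$ belong to the label of $s$.

- **Exact.** The gaps of $H_n$ are $O(u^n)$, hence zero. Apply (9) to any almost-sure winning strategy of $H_n$.
- **Above$(f,j)$.** Apply Lemma 8 with $\varepsilon=\max(0,(\varphi-f)/u^j)+\sqrt u$. By (5) and (9), eventually $V_{\bar\sigma}\ge f+u^j(\varepsilon-O(u))\ge\varphi$.
- **Below$(f_j(s),j)$.** Here $j\ge0$ and $s\in R_{j-1}$. Apply Proposition 1 at stage $j-1$ with $\omega=(f_j(s)-\varphi)/(2u^j)$. By (5), (8) and (9), eventually $V_{\bar\sigma}\ge f_j(s)-u^j(\omega+O(1))\ge\varphi$. ∎

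*Restoring the system's actions.*

**Lemma 10.** *In Algorithm 1, the label of a state $s$ contains $\mathcal A(s)$.*

*Proof.* We prove the following statement by induction on $j$.

$(L_j)$ If $s\in H_j$ and $\sigma$ wins almost surely from $s$ in $G$, then $\sigma$ respects $H_j$ or $(f_j(s)-V_\sigma(s,\gamma))/u^j\to+\infty$.

Every almost-sure winning strategy respects $H_{-1}$. Assume $(L_j)$ with $j<n$. Together with (5) and (7), it shows that every almost-sure winning $\sigma$ from $s\in H_j$ satisfies
$$\liminf\,(f_j(s)-V_\sigma(s,\gamma))/u^j\ge p(s).\tag{10}$$

Let $s\in H_{j+1}$, and suppose that $\sigma$ does not respect $H_{j+1}$. We show that (10) is strict. This is clear if $\sigma$ does not respect $H_j$, or if $\liminf\Lambda_\sigma=\infty$.

In the remaining case, $\sigma$ has bounded deficit in $H_j$ and uses only actions of $R_j$. Against some environment that keeps to $H_{j+1}$, it plays an action outside $H_{j+1}$ before some time $m$ with positive probability. By Lemma 7, the first such action has $c_p>0$, and all earlier actions are tight. Stop just after that action, or at time $m$ if it has not occurred. Then (4) gives $\liminf\Lambda_\sigma>p(s)$.

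By (8), strictness in (10) means that $(f_{j+1}(s)-V_\sigma)/u^j$ has a positive lower limit. Dividing by $u$ proves $(L_{j+1})$.

For $s\in H_j\setminus R_j$, inequality (10) with $p(s)=\infty$ puts $V_\sigma$ in the label of $s$. For $s\in R_j\setminus H_{j+1}$, it does so with $p(s)=w_j(s)$. For $s\in H_n$, statement $(L_n)$ and (7) give $V_\sigma\le f_n(s)$ eventually. All labels are closed downward, so the lemma follows. ∎

Lemmas 7, 9 and 10 give the main theorem.

**Theorem 1.** *Let $s$ be an almost-sure winning state of a turn-based stochastic Rabin game with $n$ states and rational data. There is a rational function $f$ with rational coefficients such that $\mathcal A(s)$ is one of*
$$\mathrm{Exact}(f),\qquad \mathrm{Above}(f,j)\ \ (-1\le j<n),\qquad \mathrm{Below}(f,j)\ \ (0\le j<n).$$
*Algorithm 1 computes this description.*

In Fig. 1, the states $e$, $x$ and $y$ receive the labels $\mathrm{Exact}(0)$, $\mathrm{Above}(0,-1)$ and $\mathrm{Below}(0,0)$. Thus all three forms occur.

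**Corollary 1.** *There is an almost-sure winning strategy from $s$ that is eventually at least as good as each other such strategy if and only if $\mathcal A(s)$ has the form $\mathrm{Exact}(f)$.*

*Proof.* In that case, take a strategy that achieves $f$. The other two forms are closed under adding $u^{j+1}$, so every strategy can be strictly improved. ∎

## 7 Deciding Blackwell and Sensitive Optimality

*Reduction to membership.* Problem 2(b) asks whether $f^G(s)\in\mathcal A(s)$. Problem 2(c) is equivalent to $\varphi_d\in\mathcal A(s)$, where $\varphi_d=f^G(s)-u^{d+1/2}$. Achieving $\varphi_d$ clearly suffices.

Conversely, suppose that the label of $s$ contains a function $f^G(s)-o(u^d)$. If the label has an index $j\le d$, it is invariant under changes of size $o(u^d)$, so it contains $\varphi_d$. Otherwise its rational function $f$ satisfies $f^G(s)-f\le o(u^d)$. Rationality improves this to $f^G(s)-f\le O(u^{d+1})$, and again the label contains $\varphi_d$.

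In all three problems, membership in a given label is a comparison of leading terms and takes polynomial time.

*Recognizing the price in parity games.* Certificates bound the price from above. For parity conditions we can also verify that a bound is exact.

**Lemma 11.** *For a parity condition and a stage $(H_j,c,b)$, the pair $(R,p)$ can be guessed and verified in nondeterministic polynomial time.*

*Proof.* **The subgame $R$.** We perturb the costs by priorities, following [4, 6]. Let $\chi:S\to\{0,\dots,2n\}$ be the priorities, where the largest recurring priority must be even. For an action $a$ at $s$, put
$$\tilde c(a)=c(a)-\xi(-L)^{\chi(s)},\qquad L=2n/\alpha .$$

Consider a recurrent class of a pair of memoryless deterministic strategies. Its stationary probabilities are at least $2/L$. So the mean of $(-L)^\chi$ is positive if the class is winning and negative otherwise. By Cramer's rule, we can choose $\xi>0$ of polynomial bit size so that the perturbation preserves the sign of every nonzero mean of $c$. The class then has nonpositive $\tilde c$-mean exactly when
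$$\text{its $c$-mean is negative, or its $c$-mean is zero and it is winning.}\tag{11}$$

Fix a memoryless deterministic system strategy $\pi$ in a subgame $D$. By Lemma 1(2), the game with $\pi$ fixed has a potential for a given cost exactly when all these recurrent classes have nonpositive mean.

If $w$ is a winning potential for $c$ and $\pi$ wins $D[w]$, then every class satisfies (11), because a class of mean zero uses only tight actions. Hence $D$ has a potential for $\tilde c$.

Conversely, suppose that $\pi$ witnesses a potential for $\tilde c$. Every class satisfies (11), so $\pi$ also witnesses a potential $w$ for $c$. If $\pi$ did not win $D[w]$ almost surely, some memoryless deterministic reply would produce a losing class of tight actions. This contradicts (11).

By Lemmas 4 and 6, a subgame is therefore affordable for $c$ exactly when it is sustainable for $\tilde c$. Thus $R$ is the almost-sure winning region of $\mathit{Win}\cap M_0(\tilde c)$, which Lemma 1(5) allows us to verify.

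**The price $p$.** Guess a balanced certificate $(R,w)$, supported by a weak decomposition of $R[w]$ and its potentials. Let $K$ be its subgame of tight actions. We claim that $w\ne p$ exactly when, for some $\eta>0$, the game $K$ has a nonempty closed subgame that is sustainable for $b_w+\eta$.

Suppose that $w\neq p$. Put $\eta=\max(w-p)>0$, and let $U$ be the set where this maximum is attained. For an action $a$ of $R$ at a state of $U$,
$$c_w(a)-c_p(a)=P_a(w-p)-\eta\le0,$$
with equality exactly when $a$ stays in $U$.

Equality holds for the $p$-tight system actions, because $w$ is balanced. It holds for the $w$-tight environment actions, because $p$ is a potential. These actions form a closed subgame of $K$ on $U$. This subgame arises from $R[p]$ by restricting only the environment, so it is sustainable for $b_p$. On it, $b_p=b_w+\eta$.

Conversely, let $U$ be such a subgame. The gain of $b_w$ in $K$ is negative on $U$, so $w>0$ there by Lemma 8. For small $\varepsilon\in(0,\eta)$, the vector $w'=w-\varepsilon\mathbf 1_U$ is nonnegative and preserves every nonzero sign of $c_w$.

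The actions of $U$ stay tight, and their second cost becomes $b_w+\varepsilon$. Every tight action at a state outside $U$ either becomes slack, or stays tight, avoids $U$ and keeps its second cost. Hence $w'$ is a potential. The game $R[w']$ is sustainable for $b_{w'}$: use the strategies of $U$ from $U$, and those of $K$ elsewhere. Proposition 1 gives $p\le w'$, so $w\ne p$. This proves the claim.

By Lemma 4, sustainability for $b_w+\eta$ means that all gains of $b_w$ in the blocks of some decomposition are at most $-\eta$. So it suffices to test one $\eta_0>0$ of polynomial bit size that is below the absolute value of every nonzero gain of a subgame of $K$. Then $w=p$ exactly when no state of $K$ wins $\mathit{Win}\cap M_0(b_w+\eta_0)$ almost surely. Lemma 1(5) verifies this. ∎

**Theorem 2.** *Each part of Problem 2 is NP-complete for Rabin conditions and lies in* NP ∩ coNP *for parity conditions. Algorithm 1 runs in polynomial time with an NP oracle.*

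*Proof.* For membership in NP, guess a relaxed execution. For each stage, the guess includes:

- an optimal memoryless pair for $H_j$;
- a strong decomposition of $R_j$, with its potentials and memoryless winning strategies;
- the vector $w_j$ and a weak decomposition of $R_j[w_j]$, with its potentials;
- the gain and a bias in $K_j$.

Optimality of the pair is checked from the eventual signs of the gaps. The remaining checks are attractor computations, linear inequalities and Lemma 1(3). Accept if the target function lies in the label of $s$. Lemma 9 gives soundness.

For completeness, guess the execution of Algorithm 1 and apply Theorem 1. Each $f_j$ is a ratio of determinants formed from the original data, so the sizes of $c$ and $b$ do not accumulate over the stages. The prices have polynomial size by Proposition 1. Once signs and witnessing actions are fixed, all other vectors solve linear systems of polynomial size. There are $n+1$ stages, and each decomposition has at most $n+1$ blocks. So the guess has polynomial size.

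With zero rewards and target 0, each part of Problem 2 asks whether $s$ is almost-sure winning. This is NP-hard even for deterministic Rabin games [9].

For parity conditions, Lemmas 1(5) and 11 let us verify that the guessed execution is exactly that of Algorithm 1. The label then equals $\mathcal A(s)$, and $\mathcal A(s)$ is empty if $s\notin H_{-1}$. So negative answers can be verified as well.

Finally, an NP oracle finds $H_{-1}$. At each stage, ask whether some certificate contains a given state $s$ with $w(s)\le q$. By Proposition 1, binary search and rational reconstruction determine $R$ and $p$. Prefix search finds the optimal pair, the gain and a bias. ∎

**Remark 1.** Taking the product with a deterministic Rabin automaton does not change the available strategies or their rewards. The three forms of Theorem 1, and decidability, therefore hold for every $\omega$-regular constraint.

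## 8 Conclusion

We determined all discounted guarantees that one almost-sure winning strategy can meet as the discount factor tends to 1 in a finite turn-based stochastic Rabin game. A rational function and at most one integer describe them. Blackwell optimality and every level of sensitive optimality are NP-complete to decide, as is almost-sure winning itself, and they lie in NP ∩ coNP for parity conditions. The results allow randomization and infinite memory. Fig. 1 shows that the answers change if either is forbidden, and we leave those restricted problems open.

## References

1. D. Blackwell. Discrete dynamic programming. *Ann. Math. Statist.* 33, 1962.
2. K. Chatterjee. Concurrent games with tail objectives. *Theoret. Comput. Sci.* 388, 2007.
3. K. Chatterjee, L. de Alfaro, T. A. Henzinger. The complexity of stochastic Rabin and Streett games. ICALP 2005.
4. K. Chatterjee, L. Doyen. Energy parity games. *Theoret. Comput. Sci.* 458, 2012.
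5. K. Chatterjee, L. Doyen, H. Gimbert, Y. Oualhadj. Perfect-information stochastic mean-payoff parity games. FoSSaCS 2014.
6. K. Chatterjee, T. A. Henzinger. Reduction of stochastic parity to stochastic mean-payoff games. *Inform. Process. Lett.* 106, 2008.
7. K. Chatterjee, T. A. Henzinger, M. Jurdziński. Mean-payoff parity games. LICS 2005.
8. M. Dantam, R. Mayr. Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games. CONCUR 2026; arXiv:2606.19324.
9. E. A. Emerson, C. S. Jutla. The complexity of tree automata and logics of programs. FOCS 1988.
10. S. Gaubert, J. Grand-Clément, R. D. Katz. Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545, 2025.
11. H. Gimbert, F. Horn. Solving simple stochastic tail games. SODA 2010.
12. H. Gimbert, W. Zielonka. Blackwell-optimal strategies in priority mean-payoff games. arXiv:1006.1402, 2010.
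13. E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Omega-regular decision processes. AAAI 2024; arXiv:2312.08602.
14. E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5, 1980.
15. T. M. Liggett, S. A. Lippman. Stochastic games with perfect information and time average payoff. *SIAM Rev.* 11, 1969.
16. R. Mayr, S. Schewe, P. Totzke, D. Wojtczak. Simple stochastic games with almost-sure energy-parity objectives are in NP and coNP. FoSSaCS 2021; arXiv:2101.06989.
17. A. F. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* 40, 1969.
18. M. Wen, U. Topcu. Strategy synthesis for stochastic Rabin games with discounted reward. arXiv:1511.00647, 2015.
19. T. Yamauchi, K. Tei. Attaining optimal values under sure constraints. arXiv:2611.09244, 2026.
20. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoret. Comput. Sci.* 200, 1998.
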